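# When Every Local Minimum Is Disentangled: Symmetry Group Discovery from a Single Slowness Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear symmetry-based disentangled (LSBD) representations are usually obtained through prescribed blocks, a dedicated penalty or a separate clustering stage. The available guarantees presuppose that training finds a global optimum. We give conditions under which none of this is needed. We study the population loss of a variational autoencoder with a Gaussian slowness prior, an unrestricted encoder and an optimal decoder. The world is a fully observed, uniformly sampled product of $K$ homogeneous spaces of finite or compact Lie groups. Training pairs are transitions, symmetrized by conjugation when necessary. Under two spectral conditions on the actions, and above an explicit latent dimension, every second-order stationary point is a global minimizer, unique up to a rigid motion, and exactly LSBD once centred. The dimension threshold is linear in $K$ when the spectral constants and the number of slow features per factor are bounded. For a suitable loss weight, the conditions hold in every finite world generated by actions that move one factor at a time. They also hold for families of actions that move most factors at once.

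## 1 Introduction

A representation is disentangled when it keeps the factors of variation of an environment apart (Bengio et al., 2013). Observations alone do not determine these factors (Locatello et al., 2019). Higgins et al. (2018) identify them with the direct factors of a group acting on the environment, which an agent can probe through its actions (Caselles-Dupré et al., 2019).

Dang-Nhu, Annabi and Argentieri (2026) showed that the agent need not be told the direct factors. Their method trains an equivariant autoencoder, clusters the actions, and then trains a second autoencoder with masked action matrices. Its guarantees require that each action move a single factor, that any two actions of one factor satisfy a short relation, and that both training losses approach their infimum. The clustering applies only to finite groups. They leave open whether the stages can be merged into one optimization.

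We answer this question at the population level. Freeze the action matrices of their first autoencoder at the identity, and let the decoder be optimal. The resulting loss only rewards codes that are informative and change slowly. It has no equivariance term, no mask and no estimate of $K$. Our contributions are the following.

- Under two spectral assumptions and above an explicit latent dimension, we prove that **every local minimum** of this loss is exactly LSBD after centring (Theorem 1). We also prove a stability bound (Theorem 2).
- Under the same assumptions, we show that a decomposition into indecomposable factors is identifiable. For finite groups with single-factor actions, a pairwise test clusters the actions without any short relation (Theorem 3).
- We verify the assumptions for several families of actions, including entangled actions and actions of Lie groups. For doubly transitive factors, we show that the main assumption is necessary up to its margin (Section 5).

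## 2 Preliminaries

Let $G=G_1\times\dots\times G_K$ be a product of compact Lie groups, finite groups included. It acts on $\mathcal W=\mathcal W_1\times\dots\times\mathcal W_K$, where $\mathcal W_k=G_k/H_k$ for a proper closed subgroup $H_k$. The word *uniform* refers to the invariant probability measure.

The agent sees $b(w)$, where $b$ is continuous and injective, and applies a continuous map $h$ of its choice. Thus $f=h\circ b$ ranges over all continuous maps $\mathcal W\to\mathbb R^d$. We call $f$ the *encoder*, and say that it is *centred* if $\mathbb E f(w)=0$.

**Definition 1** (LSBD; Higgins et al., 2018; Dang-Nhu et al., 2026). An encoder $f$ is LSBD with respect to $\prod_kG_k$ if:

1. there are a decomposition $\mathbb R^d=\mathcal Z_1\oplus\dots\oplus\mathcal Z_K$ and representations $\rho_k:G_k\to GL(\mathcal Z_k)$;
2. $f(g\cdot w)=\rho(g)f(w)$ for all $g,w$, where $\rho(g)=\bigoplus_k\rho_k(g_k)$;
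3. $f$ is injective.

For a transitive action, the product form of $\mathcal W$ loses no generality. If an LSBD encoder exists, the stabilizer of $w$ equals that of $f(w)$, which is a product.

Actions are drawn from a probability measure $\nu$ on $G$. They are *disentangled* if each lies in a single $G_k$. We write $|\cdot|$ for the Euclidean norm, $\|f\|^2=\mathbb E|f(w)|^2$, and $t_+=\max(t,0)$. Operators on $L^2(\mathcal W)$ act on encoders coordinate by coordinate. Further background is in Appendix A.

## 3 Related Work

Earlier LSBD methods obtain disentanglement from a known representation (Tonnaer et al., 2022), a block structure (Caselles-Dupré et al., 2019; Keurti et al., 2023) or a sparsity penalty (Quessard et al., 2020). Schmidt et al. (2025) identify a linear group action up to a change of basis, assuming that their contrastive model matches the true one. Klindt et al. (2026) identify Gaussian latents at the global optimum of an alignment loss. These results do not address local minima.

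The loss we study was derived by Schüler and Wiskott (2025) as a variational form of slow feature analysis. In classical slow feature analysis, products of features of different sources are among the solutions and have to be removed separately (Sprekeler et al., 2014). Under our assumptions the variational loss excludes them by itself.

Our proof uses three known ideas.

- Mutual information in a Gaussian channel is concave in the signal-to-noise matrix (Payaró and Palomar, 2009; Reeves et al., 2018).
- Convexity in the Gram matrix of a code can yield symmetry and identifiability (Sengupta et al., 2018; Dorrell et al., 2026).
- Extra columns can remove spurious minima from factorized semidefinite problems (Burer and Monteiro, 2003; Boumal et al., 2016). Averaging the second-order condition over directions appears in Mei et al. (2017) and McRae and Boumal (2024).

The general overparameterization theorem of Zhang (2022) requires strong convexity, which our loss lacks. The basic rank-deficiency argument needs a dimension of order $|\mathcal W|$, which is exponential in $K$ or infinite. The new ingredient here is a dual certificate built as a tensor product over the factors. Its spectral gap gives both disentanglement and the smaller dimension threshold.

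## 4 Methods

### 4.1 The objective

Let $w$ be uniform, and let $Y=f(w)+\xi$ be its noisy code, with $\xi\sim\mathcal N(0,I_d)$ independent of $w$. For a weight $\beta>0$, the loss is

$$
F(f)=-I(w;Y)+\frac\beta4\,\mathbb E\,|f(w)-f(w')|^2. \tag{1}
$$

Up to a constant, the mutual information term is the reconstruction loss of the best decoder. For finite $\mathcal W$, this decoder is the softmax $p(v\mid y)\propto\exp(-|y-f(v)|^2/2)$. The second term is the weighted KL divergence to a Gaussian prior centred at the previous code.

The second state of a training pair is

$$
w'=gag^{-1}\cdot w,
$$

where $a\sim\nu$, $g$ is uniform in $G$, and $w,a,g$ are independent.

If $\nu$ is invariant under conjugation, $(w,w')$ is an ordinary transition, and even the action label is unused. This covers all abelian groups. It also covers the main environments of Dang-Nhu et al. (2026), with actions chosen uniformly.

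In general, a pair is produced by taking or skipping the action $a$ and then applying the same $g$ in both cases. A uniform $g$ idealizes a long random sequence of actions, so this requires replay or a transition table. It requires no knowledge of the decomposition.

### 4.2 Assumptions

A *mode* is an irreducible complex representation $\sigma=\sigma_1\otimes\dots\otimes\sigma_K$ of $G$ that occurs in $L^2(\mathcal W)$. We use the same word for its isotypic space of functions. A mode is *pure* if exactly one $\sigma_k$ is nontrivial, and *mixed* if at least two are. Its *rate* is

$$
\ell(\sigma)=\beta\left(1-\mathbb E_{a\sim\nu}\frac{\operatorname{Re}\operatorname{tr}\sigma(a)}{\dim\sigma}\right).
$$

We view $\sigma_k$ as a mode of $G$, so $\ell(\sigma_k)$ is defined and is zero for trivial $\sigma_k$. A pure mode is *slow* if its rate is less than $1$. The second term of (1) equals $\frac12\langle f,Lf\rangle$, where $L$ multiplies each mode by its rate.

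Fix $\lambda\in(0,1)$ and $\gamma>0$. The first assumption says that every factor moves, and that $\beta$ is small enough for each factor to be worth encoding.

**Assumption 1.** Every pure mode has rate at least $\lambda$. The functions in the slow modes separate the points of $\mathcal W$. The real functions spanned by the pure modes of rate less than $1+\gamma$ form a space $E$ of finite dimension $r$.

The second assumption replaces disentanglement of the actions.

**Assumption 2.** Every mixed mode satisfies

$$
\ell(\sigma)\ \ge\ 1-\prod_k\big(1-\ell(\sigma_k)\big)_+ +\gamma. \tag{2}
$$

A mixed mode may have rate below $1$, and may vary more slowly than pure modes that the encoder uses. The product in (2) is a lower bound on the fraction of its variance that the decoder already predicts from the separate factors. Assumption 2 says that encoding the remainder costs more than it gains.

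Let $\ell_1,\dots,\ell_s$ be the eigenvalues of $L$ on the slow modes, counted with multiplicity, and put

$$
B=\sum_{i=1}^s\left(\frac1{\ell_i}-1\right)\le\frac r\lambda .
$$

### 4.3 Learn a disentangled representation

An encoder $f$ is *second-order stationary* if, for every continuous direction $\delta$, the function $t\mapsto F(f+t\delta)$ has zero first derivative and nonnegative second derivative at $0$. Every local minimum has this property.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and that

$$
d>r+\frac{2B}{\gamma}.
$$

Then $F$ has a global minimizer, unique up to rigid motions of $\mathbb R^d$, and every second-order stationary point is a global minimizer. Once centred, it is LSBD with respect to $\prod_kG_k$, with $\rho$ orthogonal and the $\mathcal Z_k$ mutually orthogonal.

The proof is in Appendix C. If $r=O(K)$ and $\lambda,\gamma$ are bounded below, the threshold is $O(K)$. This order is optimal, since every LSBD encoder has $d\ge K$.

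For finite $\mathcal W$, the loss is smooth and coercive on centred encoders. A descent method whose limit points are second-order stationary, such as cubic regularization (Nesterov and Polyak, 2006), therefore approaches the LSBD solutions from any centred initialization.

The conclusion is stable. Let $F^*$ be the minimum of $F$. Let $\Pi$ project onto the orthogonal complement of $E$ and the constants, so that $\Pi f$ includes every mixed component of $f$. Call a centred encoder *$\varepsilon$-stationary* if its $L^2$ gradient has norm at most $\varepsilon(1+\|f\|)$ and its second derivative in every direction $\delta$ is at least $-\varepsilon\|\delta\|^2$.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, that $d\ge r+4B/\gamma$, and that $\varepsilon\le\min(\lambda,\gamma)/12$. Every $\varepsilon$-stationary encoder satisfies

$$
\frac\gamma2\|\Pi f\|^2\ \le\ F(f)-F^*\ \le\ \frac{7\varepsilon r}{\lambda}.
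$$

For fixed $d$, the $L^2$ distance from such encoders to the LSBD minimizers tends to zero uniformly as $\varepsilon\to0$.

The proof is in Appendix D. Suppose that $L$ is replaced by a self-adjoint operator within $\varepsilon$ of it in operator norm. Centred second-order stationary points of the modified loss are then $\varepsilon$-stationary for $F$. For finite worlds, this covers small errors in the pair distribution, whether caused by sampling, noise or a finite replay length.

### 4.4 Learn the group structure

After training, each matrix $\rho(a)$ is determined on the span of the codes by regressing $f(a\cdot w)$ on $f(w)$. The residual is zero. Since $F$ does not refer to a decomposition, its minimizer is LSBD for every decomposition that satisfies the assumptions. Here a decomposition means a compatible splitting of $G$ and $\mathcal W$, as in Section 2.

**Theorem 3.** Suppose that $G$ acts faithfully.

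1. If two decompositions $\prod_kG_k$ and $\prod_jG'_j$ satisfy Assumptions 1 and 2 for the same $\nu$ and $\beta$, then $G_k=\prod_j(G_k\cap G'_j)$ for every $k$. In particular, they coincide if all their factors are directly indecomposable.
2. Suppose that $G$ is finite, the actions generate $G$, and $\beta<1/2$. Let $\rho$ be the representation of a centred encoder minimizing $F$ over all dimensions. Join nonidentity actions $a,a'$ when $(\rho(a)-I)(\rho(a')-I)\ne0$. The connected components generate the factors of the finest decomposition for which the actions are disentangled.

The proof is in Appendix F.

## 5 Results

We now check the assumptions in several settings. The proofs are in Appendix E.

### 5.1 Disentangled actions

**Proposition 1.** Suppose that the actions are disentangled, and let $p_k=\nu(G_k\setminus\{e\})$. If all pure rates are at least $\lambda$, Assumption 2 holds with $\gamma=\lambda^2$. Assumption 1 also holds, for some $\lambda$ and this $\gamma$, in each of the following cases.

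1. $G$ is finite, the actions generate it, and $\beta p_k<1/2$ for all $k$. Here $r=\sum_k(|\mathcal W_k|-1)$.
2. Each $G_k$ is connected, $\beta p_k>2$, and the steps in $G_k$ have a density supported sufficiently close to the identity.

Thus any $\beta<1/2$ works for every finite group generated by disentangled actions. If $|G_k|\le n$ and $\nu$ is uniform on $m$ distinct generators, the choice $\beta=m/(2n)$ bounds $\lambda$ below in terms of $n$ alone. The dimension threshold is then $O_n(K)$.

For explicit constants, take $\mathcal W=G=SO(2)^K$. Rotate one uniformly chosen circle by a centred Gaussian angle of variance $v\in(0,1/2]$. Harmonic $j$ of a circle has rate $(\beta/K)(1-q^{j^2})$, where $q=e^{-v/2}$. Choose $\beta$ so that the first harmonic has rate $1/2$. All higher harmonics then have rate at least $(1+q+q^2+q^3)/2>5/4$. Hence $\gamma=1/4$ and $r=B=2K$, and Theorem 1 applies for

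$$
d>18K.
$$

Every local minimum is a product of $K$ round circles in orthogonal planes. The same bound holds for $(\mathbb Z/n\mathbb Z)^K$ with uniform steps $\pm1$ and any $n\ge5$. In that case the higher rates are at least $2\cos^2(\pi/n)>5/4$.

### 5.2 Entangled actions

Dang-Nhu et al. (2026) observe that existing methods degrade when actions move several factors. Our assumptions allow such actions.

**Proposition 2.** Let an action select a random set $S$ of factors and apply independent steps $a_k\sim\nu_k$ for $k\in S$. Put $p_k=\Pr(k\in S)$. Suppose that $\mathbb E\operatorname{tr}\sigma_k(a_k)$ is real and nonnegative for every mode $\sigma_k$, and that

$$
\Pr(S\cap T=\emptyset)\le\prod_{k\in T}(1-p_k)\qquad\text{for every set }T. \tag{3}
$$

If $\beta>1$ and all pure rates are at least $\lambda$, Assumption 2 holds with $\gamma=(1-1/\beta)\lambda^2$. If $G$ is finite, each $\nu_k$ generates $G_k$, and $0<\beta p_k<1$, all pure modes are slow and Assumption 1 holds for some $\lambda$.

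The condition on $\nu_k$ holds if it is uniform, or symmetric with mass at least $1/2$ at the identity. Condition (3) holds when factors are selected independently, and when $S$ is a uniform subset of any fixed size.

A small action set is enough.

**Proposition 3.** Suppose that $\mathcal W$ is finite, $\nu$ satisfies both assumptions, and all pure rates are at most $1-\eta$, where $\eta>0$. Let $\theta=\min(\lambda/2,\eta/2,\lambda\gamma/6)$. Draw

$$
m\ge2\beta^2\theta^{-2}\log(2|\mathcal W|/\alpha)
$$

independent actions from $\nu$. With probability at least $1-\alpha$, their empirical distribution satisfies both assumptions with constants $\lambda/2$ and $\gamma/2$.

For example, take factors of bounded size, and let each action apply a uniform element to each factor independently with probability $0.99$. For a fixed $\beta\in(1,1/0.99)$, both $m=O(K)$ actions and $d=O(K)$ dimensions suffice with high probability.

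For some worlds, suitable pairs can be built without reference to the individual actions.

**Proposition 4.** Suppose that each $G_k$ is finite or connected semisimple, and that no nontrivial mode is one-dimensional. Use the pairs $(gg'\cdot w,\ g'g\cdot w)$, with $g,g'$ independent and uniform. For $\beta>1$ sufficiently close to $1$, both assumptions hold with $\lambda=3/4$ and $\gamma=\frac9{16}(1-1/\beta)$.

These pairs compare two action sequences played in opposite orders. Examples include products of spheres under $SO(3)$, and products of $n$-point sets under $\mathfrak S_n$ with $n\ge3$.

### 5.3 Necessity of Assumption 2

**Proposition 5.** Suppose that each $\mathcal W_k$ is finite, each $G_k$ acts doubly transitively, and $d\ge|\mathcal W|$. If a centred global minimizer of $F$ is LSBD, then (2) holds with $\gamma=0$.

For these worlds, which include all products of binary factors, (2) is therefore sharp up to its margin.

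## 6 Conclusion

Under Assumptions 1 and 2, one slowness objective produces injectivity, linear equivariance and disentanglement together. Above an explicit latent dimension, it does so at every local minimum.

The results concern an unrestricted encoder, uniformly distributed states and the optimal decoder. They do not cover a pixelwise Gaussian decoder, or additional local minima created by a network architecture. The weight $\beta$ must lie in an admissible range, and actions that are not invariant under conjugation require symmetrized pairs. We prove no running-time bound or guarantee on unseen states, and we report no experiments. Whether $O(K)$ dimensions suffice with constants independent of the spectral gaps remains open.

## A Mathematical Background

We use standard representation theory (see Bröcker and tom Dieck, 1985).

**Modes.** By the Peter–Weyl theorem, the complexification of $L^2(\mathcal W)$ is the orthogonal sum of its modes. Each is finite-dimensional and consists of continuous functions. The modes of $\mathcal W$ are tensor products of modes of the $\mathcal W_k$. A bounded operator commuting with $G$ preserves every mode. Conjugate modes have equal rates, so $L$ is a real operator, with $0\preceq L\preceq2\beta I$.

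**Averaging.** By Schur's lemma,

$$
\mathbb E_g\,\sigma(gag^{-1})=\frac{\operatorname{tr}\sigma(a)}{\dim\sigma}I.
$$

This gives the expression $\frac12\langle f,Lf\rangle$ for the second term of (1). Together with character orthogonality, it gives Frobenius's formula $\mathbb E\operatorname{tr}\sigma(gg'g^{-1}g'^{-1})=1/\dim\sigma$.

**Finiteness.** Finitely many modes separate the points of $\mathcal W_k$, because decreasing chains of closed subgroups of a compact Lie group stabilize. A connected semisimple compact group has finitely many irreducible representations of bounded dimension.

**Gaussian interpolation.** Let $S_t=S+t\Delta$ be positive semidefinite for $t\in[0,1]$, and let $y\sim\mathcal N(0,S_t)$. If $\psi$ is smooth and it and its derivatives grow at most exponentially in $y$, then

$$
\frac{d}{dt}\mathbb E\,\psi(y,t)=\mathbb E\,\mathcal D\psi,\qquad \mathcal D=\partial_t+\frac12\sum_{i,j}\Delta_{ij}\partial_i\partial_j .
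$$

The derivatives at the endpoints are one-sided.

## B Derivatives of the Loss

The first lemma is known (Payaró and Palomar, 2009; Reeves et al., 2018). We include a proof because we use it at singular matrices.

**Lemma 1.** Let $X$ be a bounded random vector. The information $J(S)=I(X;AX+\xi)$ depends only on $S=A^\top A$. Along a positive semidefinite segment $S_t=S+t\Delta$,

$$
\frac{d}{dt}J(S_t)=\tfrac12\mathbb E\operatorname{tr}(\Delta C),\qquad
\frac{d^2}{dt^2}J(S_t)=-\tfrac12\mathbb E\operatorname{tr}(\Delta C\Delta C)\le0,
$$

where $C$ is the posterior covariance of $X$ at $S_t$. Both $\mathbb EC$ and $\mathbb E[C\otimes C]$ are continuous in $S$.

*Proof.* Put $Z(y,S)=\mathbb E_X\exp(y^\top X-\frac12X^\top SX)$. The density of the output $Y$ relative to a standard Gaussian is $Z(A^\top Y,S)$. Hence

$$
J(S)=\tfrac12\mathbb E\,X^\top SX-\mathbb E_{y\sim\mathcal N(0,S)}[Z\log Z].
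$$

The posterior mean is $\mu=\nabla Z/Z$, and $C=\nabla\mu$. Expectations over the output are Gaussian expectations weighted by $Z$. Boundedness of $X$ gives the growth condition for interpolation, and the asserted continuity by dominated convergence.

The operator $\mathcal D$ annihilates $Z$ and $\nabla Z=Z\mu$. Therefore

$$
\mathcal D(Z\log Z)=\tfrac12Z\mu^\top\Delta\mu,
$$

which gives the first derivative.

Next, $\mathcal D(Z\psi)=Z\mathcal A\psi$, where $\mathcal A=\mathcal D+\mu^\top\Delta\nabla$. Thus $\mathcal A\mu=0$, and the product rule gives

$$
\mathcal A(\mu^\top\Delta\mu)=\sum_{i,j}\Delta_{ij}(\partial_i\mu)^\top\Delta\,\partial_j\mu=\operatorname{tr}(\Delta C\Delta C).
$$

This gives the second derivative. The trace is the squared Frobenius norm of $C^{1/2}\Delta C^{1/2}$. ∎

For an encoder $f$ with noisy code $Y$, define operators on $L^2(\mathcal W)$ by

$$
Q_f\varphi(w)=\mathbb E\big[\,\mathbb E[\varphi\mid Y]\ \big|\ w\big],\qquad D_f=L-I+Q_f .
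$$

They are self-adjoint, with $0\preceq Q_f\preceq I$ and

$$
\langle\varphi,D_f\varphi\rangle=\langle\varphi,L\varphi\rangle-\mathbb E\operatorname{Var}(\varphi\mid Y).
$$

For a unit vector $u$, write $f^u=u^\top f$. Two encoders are *congruent* if they give the same distance to every pair of states.

**Lemma 2.**

1. For encoders $f,f'$ of any dimensions,
$$
F(f')\ge F(f)+\tfrac12\langle f',D_ff'\rangle-\tfrac12\langle f,D_ff\rangle. \tag{4}
$$
Equality implies that they are congruent.
2. The gradient of $F$ at $f$ is $D_ff$. For a continuous scalar function $\varphi$ and a unit vector $u$, the second derivative in the direction $\varphi u$ is at most
$$
\langle\varphi,D_f\varphi\rangle+2\,\mathbb E\big[\operatorname{Var}(\varphi\mid Y)\operatorname{Var}(f^u\mid Y)\big]. \tag{5}
$$

*Proof.* For part 1, apply Lemma 1 to $X=(f(w),f'(w))$, on the segment from $\operatorname{diag}(I,0)$ to $\operatorname{diag}(0,I)$. The tangent bound for the concave function $J$ is (4).

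Equality forces $C^{1/2}\Delta C^{1/2}=0$ almost surely. Every posterior has a positive density relative to the uniform measure. The range of $C$ is therefore the span of all differences $X(v)-X(w)$. The quadratic form $\Delta=\operatorname{diag}(-I,I)$ vanishes on these differences, which is congruence.

For part 2, take $X=(f(w),\varphi(w))$ and $A_t=[\,I\ \ tu\,]$. The formula for $J$ in Lemma 1 is smooth in $t$. Expanding along the segment from $A_0^\top A_0$ to $A_t^\top A_t$ gives

$$
\begin{aligned}
F(f+t\varphi u)={}&F(f)+t\langle\varphi,D_ff^u\rangle+\frac{t^2}2\langle\varphi,D_f\varphi\rangle\\
&+\frac{t^2}2\mathbb E\big[\operatorname{Var}(\varphi\mid Y)\operatorname{Var}(f^u\mid Y)+\operatorname{Cov}(\varphi,f^u\mid Y)^2\big]+o(t^2).
\end{aligned}
$$

The linear term identifies the gradient. The Cauchy–Schwarz inequality gives (5). ∎

## C Proof of Theorem 1

We construct an encoder for each factor, show that their direct sum is the global minimizer, and then exclude all other second-order stationary points.

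### C.1 One factor

Let $E_k$ be the space of real functions spanned by the slow modes of factor $k$. Let $s_k$ be its dimension and $B_k$ its contribution to $B$.

**Lemma 3.** Under Assumption 1, there is a centred encoder $f_k:\mathcal W_k\to V_k$, whose image spans a Euclidean space $V_k$ of dimension at most $s_k$, such that:

1. $f_k$ is equivariant for an orthogonal representation $\rho_k$ of $G_k$;
2. $D_{f_k}f_k=0$, and the operator $Q_k=Q_{f_k}$ on $L^2(\mathcal W_k)$ preserves each mode $\sigma_k$ and is at least $(1-\ell(\sigma_k))_+$ on it;
3. $f_k$ is injective;
4. $|f_k(w)|^2\le B_k$ for every $w$.

*Proof.* Minimize $F$ over encoders with $s_k+1$ coordinates, all in $E_k$. This space is finite-dimensional. The information term is at most $\frac{s_k+1}{2}\log(1+\|f\|^2)$, while $L\succeq\lambda I$ on $E_k$. A minimizer $f_k$ therefore exists.

Its values span a space $V_k$ of dimension at most $s_k$, so $f_k^u=0$ for some unit vector $u$. Lemma 2 now gives

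$$
D_{f_k}f_k\perp E_k,\qquad \langle\varphi,D_{f_k}\varphi\rangle\ge0\quad\text{for }\varphi\in E_k. \tag{6}
$$

Discarding the coordinates orthogonal to $V_k$ changes neither $F$ nor $Q_k$.

*(1) Equivariance.* For $g\in G_k$, the encoder $w\mapsto f_k(g\cdot w)$ has its coordinates in $E_k$ and has the same loss as $f_k$. By (6), equality holds in (4), so the two encoders are congruent. Both are centred, so they have the same inner products. There is therefore a unique orthogonal map $\rho_k(g)$ of $V_k$ with

$$
\rho_k(g)f_k(w)=f_k(g\cdot w).
$$

Uniqueness makes $\rho_k$ a representation.

*(2) The operator bound.* The pairs $(w,Y)$ and $(g\cdot w,\rho_k(g)Y)$ have the same law. Hence $Q_k$ commutes with $G_k$ and preserves the modes. The coordinates of $D_{f_k}f_k$ thus lie in $E_k$, and they vanish by (6). On slow modes, (6) gives $Q_k\succeq(1-\ell)I$. On the other nontrivial modes, use $Q_k\succeq0$. Finally, $Q_k$ fixes the constants.

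*(3) Injectivity.* Let $P$ be conditional expectation given $f_k(w)$. By equivariance, $P$ commutes with $G_k$, so it preserves $E_k$. For $\varphi\in E_k$, the function $\psi=\varphi-P\varphi$ lies in $E_k$ and satisfies $\mathbb E[\psi\mid Y]=0$. Since $Q_k$ is positive definite on $E_k$, we get $\psi=0$. Thus $\varphi$ is almost everywhere a function of $f_k$.

Suppose that $f_k(v)=f_k(w)$. Then $f_k(g\cdot v)=f_k(g\cdot w)$ for all $g$. It follows that $\varphi(g\cdot v)=\varphi(g\cdot w)$ for almost every $g$, and by continuity for $g=e$. Since $E_k$ separates the points of $\mathcal W_k$, we have $v=w$.

*(4) The norm bound.* Choose an orthonormal basis of $V_k$ adapted to a decomposition into real irreducible representations. The resulting coordinates $\varphi_i$ of $f_k$ are linearly independent eigenfunctions of $L$ in $E_k$. Write $\ell_i$ for their eigenvalues and $v_i=\|\varphi_i\|^2>0$. By part 2 and comparison with the best linear estimator,

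$$
\ell_iv_i=\mathbb E\operatorname{Var}(\varphi_i\mid Y)\le\frac{v_i}{1+v_i}.
$$

Hence $v_i\le1/\ell_i-1$, and $\|f_k\|^2\le B_k$. By equivariance and transitivity, $|f_k(w)|$ is constant. ∎

### C.2 The global minimizer

Set

$$
f^*(w)=\big(f_1(w_1),\dots,f_K(w_K)\big).
$$

By Lemma 3, this encoder satisfies all three conditions of Definition 1. It has dimension at most $r$, and $|f^*(w)|^2\le B$ everywhere.

The pairs formed by each factor and its noisy code are independent. Therefore

$$
Q_{f^*}=Q_1\otimes\dots\otimes Q_K .
$$

On functions of $w_k$ alone, $D_{f^*}$ agrees with $D_{f_k}$. Thus $D_{f^*}f^*=0$. The operator $D_{f^*}$ preserves each mode $\sigma$, and on that mode it is at least

$$
\ell(\sigma)-1+\prod_k\big(1-\ell(\sigma_k)\big)_+ .
$$

This number is $0$ on constants and $(\ell(\sigma)-1)_+$ on pure modes. By Assumption 2, it is at least $\gamma$ on mixed modes. Consequently $D_{f^*}\succeq\gamma\Pi$.

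Applying (4) at $f^*$ shows that every encoder $f$, of any dimension, satisfies

$$
F(f)-F(f^*)\ \ge\ \tfrac12\langle f,D_{f^*}f\rangle\ \ge\ \frac\gamma2\|\Pi f\|^2. \tag{7}
$$

So $f^*$, padded with zeros, is a global minimizer in every dimension $d\ge r$. Any other global minimizer gives equality in (4), and is therefore congruent to $f^*$. Once centred, it is the image of $f^*$ under a linear isometry. Take the $\mathcal Z_k$ to be the images of the $V_k$, and add the unused directions to $\mathcal Z_1$ with the trivial action. This proves uniqueness and the LSBD property.

### C.3 No other second-order stationary points

Let $f$ be second-order stationary. Translations do not change $F$, so we may centre $f$. Put $R=F(f)-F^*$.

The coordinates of $f-\Pi f$ lie in the $r$-dimensional space $E$. Its values therefore lie in some $r$-dimensional subspace $U\subset\mathbb R^d$. For an orthonormal basis $u_1,\dots,u_{d-r}$ of $U^\perp$,

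$$
\sum_j\mathbb E\operatorname{Var}(f^{u_j}\mid Y)\le\sum_j\|f^{u_j}\|^2\le\|\Pi f\|^2. \tag{8}
$$

Here $Y$ is the noisy code of $f$.

Apply (5) with $u=u_j$ and with $\varphi$ a coordinate of $f^*$. Each resulting expression is nonnegative. For every value of $Y$, the conditional variances of the coordinates of $f^*$ sum to at most $B$. Summing over these coordinates and averaging over $j$ gives

$$
-\langle f^*,D_ff^*\rangle\le\frac{2B}{d-r}\|\Pi f\|^2. \tag{9}
$$

Now apply (4) at $f$, where $D_ff=0$. With (9) and (7), it gives

$$
R\ \le\ -\tfrac12\langle f^*,D_ff^*\rangle\ \le\ \frac{B}{d-r}\|\Pi f\|^2\ \le\ \frac{2B}{\gamma(d-r)}R .
$$

The last coefficient is less than $1$. Hence $R=0$. ∎

## D Proof of Theorem 2

The first inequality is (7). Keep the notation of Appendix C.3, and put $\tau=\|f\|+\|f\|^2$.

Approximate stationarity adds at most $\varepsilon B$ to the right side of (9), and gives $\langle f,D_ff\rangle\le\varepsilon\tau$. Since $d-r\ge4B/\gamma$, the same argument yields $R\le R/2+\varepsilon(B+\tau)/2$. Thus

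$$
R\le\varepsilon(B+\tau). \tag{10}
$$

It remains to bound $\tau$. Let $f_U$ be the projection of $f$ onto $U$. Estimating $f_U$ by the projection of $Y$ has mean squared error $r$. Both assumptions together give $L\succeq\lambda I$ on centred functions. Therefore

$$
\lambda\|f_U\|^2\le\mathbb E\operatorname{tr}\operatorname{Cov}(f_U\mid Y)+\langle f_U,D_ff_U\rangle\le r+\varepsilon\tau .
$$

By (7), (8), (10) and the bound on $\varepsilon$,

$$
\|f\|^2\le\frac{r+\varepsilon\tau}\lambda+\frac{2R}\gamma\le\frac r\lambda+\frac B6+\frac\tau4 .
$$

Since $\tau\le\frac14+2\|f\|^2$, we obtain $\tau\le\frac12+4r/\lambda+2B/3$. Substitution in (10), with $B\le r/\lambda$ and $r/\lambda\ge1$, gives $R\le7\varepsilon r/\lambda$.

Finally, consider $\varepsilon_n$-stationary encoders with $\varepsilon_n\to0$. They are bounded in $L^2$, and their components outside $E$ tend to zero. Every subsequence thus has a further subsequence converging to an encoder with coordinates in $E$. Applying (4) in both directions gives

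$$
|F(f)-F(f')|\le\tfrac12(2\beta+1)\|f-f'\|\,\|f+f'\|.
$$

Each such limit is therefore a centred global minimizer, which proves the last claim. ∎

## E Proofs for Section 5

For $x\in[0,1]^K$ and $\beta>1$, put

$$
\Psi_\beta(x)=\beta\Big(1-\prod_k(1-x_k/\beta)\Big)-1+\prod_k(1-x_k).
$$

Define $\Psi_\infty$ by replacing the first term with $\sum_kx_k$. All partial derivatives are nonnegative. If two coordinates are at least $\lambda$, lowering them to $\lambda$ and the others to zero gives

$$
\Psi_\beta(x)\ge(1-1/\beta)\lambda^2,\qquad\Psi_\infty(x)\ge\lambda^2. \tag{11}
$$

We apply this with $x_k=\min(\ell(\sigma_k),1)$.

*Proof of Proposition 1.* For disentangled actions, $\ell(\sigma)=\sum_k\ell(\sigma_k)\ge\sum_kx_k$. Assumption 2 follows from (11).

A mode has rate zero only if almost every action lies in its kernel. In case 1, all pure rates are therefore positive. They are also at most $2\beta p_k<1$, so the slow modes of factor $k$ span all centred functions on $\mathcal W_k$.

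In case 2, pure rates are positive because a proper closed subgroup of a connected compact Lie group has measure zero. By the Riemann–Lebesgue lemma, the rates of factor $k$ tend to $\beta p_k>2$. Only finitely many are below $2$, which gives a positive $\lambda$ and a finite $r$. A fixed finite separating family of modes is slow when the steps are close enough to the identity. ∎

*Proof of Proposition 2.* Let $c_k=\mathbb E\operatorname{tr}\sigma_k(a_k)/\dim\sigma_k\in[0,1]$, so that $\ell(\sigma_k)=\beta p_k(1-c_k)$. We have

$$
\mathbb E\prod_{k\in S}c_k\le\prod_k(1-p_k+p_kc_k).
$$

Indeed, both sides are affine in each $c_k$, and at the vertices of the cube the inequality is (3). It follows that

$$
\ell(\sigma)\ge\beta\Big(1-\prod_k\big(1-\ell(\sigma_k)/\beta\big)\Big)\ge\beta\Big(1-\prod_k(1-x_k/\beta)\Big).
$$

Now use (11). Under the additional hypotheses, each of the finitely many pure rates lies in $(0,\beta p_k]\subset(0,1)$. ∎

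*Proof of Proposition 3.* There are at most $|\mathcal W|$ modes. Each empirical rate is an average of independent variables in $[0,2\beta]$. By Hoeffding's inequality and a union bound, all rates change by at most $\theta$ with probability at least $1-\alpha$.

On this event, pure rates stay in $[\lambda/2,1)$. For a mode involving $t$ factors, the product in (2) changes by at most

$$
\theta\,t(1-\lambda/2)^{t-1}\le2\theta/\lambda.
$$

The margin thus decreases by at most $\theta+2\theta/\lambda\le\gamma/2$. ∎

*Proof of Proposition 4.* These pairs are those of Section 4.1 with $\nu$ the law of a commutator of uniform elements. This law is invariant under conjugation and is a product over the factors. Frobenius's formula gives

$$
\ell(\sigma)=\beta\big(1-(\dim\sigma)^{-2}\big).
$$

All pure rates are at least $3/4$. Proposition 2, with $S$ the set of all factors, gives Assumption 2. Since $1+\gamma<\beta$, the modes in $E$ have bounded dimension, so $r$ is finite. A fixed finite separating family is slow when $\beta$ is close enough to $1$. ∎

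*Proof of Proposition 5.* Let $f$ be the given minimizer. Its values span fewer than $|\mathcal W|$ dimensions, so $f^u=0$ for some unit vector $u$. Lemma 2 gives $D_ff=0$ and $D_f\succeq0$. By (4), $f(g\,\cdot)$ is congruent to $f$, so $\rho$ is orthogonal on the span of the codes.

Definition 1 gives $f(w)=\sum_kf_k(w_k)$, with each $f_k$ centred and nonzero. Since $f_k=\mathbb E[f\mid w_k]$, its values lie in that span. For $j\ne k$ and $g\in G_j$,

$$
f_j(v_j)^\top f_k(w_k)=f_j(g\cdot v_j)^\top f_k(w_k).
$$

Averaging over $g$ shows that this inner product is zero. Hence $Q_f=\bigotimes_kQ_{f_k}$.

By double transitivity, the centred functions on $\mathcal W_k$ form one irreducible representation $\sigma_k$. The operator $Q_{f_k}$ commutes with $G_k$, so it acts there as a scalar $q_k\ge0$. The equation $D_ff=0$ forces $q_k=1-\ell(\sigma_k)$. On mixed modes, $D_f\succeq0$ is now exactly (2) with $\gamma=0$. ∎

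## F Proof of Theorem 3

By Appendix C.2, the centred minimizer $f$ over all dimensions is unique up to isometry, and is LSBD for every decomposition satisfying the assumptions. In part 2, Proposition 1 supplies these assumptions for every decomposition with disentangled actions, including the one with a single factor.

Let $V$ be the span of $f(\mathcal W)$. The representation $\rho$ on $V$ is faithful, because $f$ is injective and $G$ acts faithfully. It has no nonzero fixed vector, since such a vector would give a constant, hence zero, coordinate of $f$.

*(1) Common refinement.* Write $V=\bigoplus_kV_k=\bigoplus_jV'_j$ for the two decompositions. Each irreducible constituent of $V_k$ is nontrivial on $G_k$ and trivial on the other factors. So each $V_k$ is a sum of isotypic components of $V$. The same holds for each $V'_j$. Hence

$$
V=\bigoplus_{k,j}(V_k\cap V'_j).
$$

Take $g\in G_k$ and write $g=\prod_jg'_j$, with $g'_j\in G'_j$. The element $g'_j$ acts as $g$ on $V'_j$ and trivially on its orthogonal complement. It therefore acts trivially on every $V_i$ with $i\ne k$. Faithfulness gives $g'_j\in G_k$, as required.

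*(2) Action clustering.* Let $U_a$ be the range of $\rho(a)-I$. Since $\rho(a)$ is orthogonal, its fixed space is $U_a^\perp$. Thus $a,a'$ are joined exactly when $U_a$ and $U_{a'}$ are not orthogonal.

For each connected component, let $N_i$ be the group generated by its actions, and let $U_i$ be the sum of their spaces $U_a$. The $U_i$ are mutually orthogonal. They span $V$, because their common orthogonal complement is fixed by $G$.

Each $N_i$ preserves $U_i$ and fixes $U_i^\perp$ pointwise. By faithfulness, $G=\prod_iN_i$. The orbit $f(\mathcal W)$ is the product of its projections onto the $U_i$, so $\mathcal W$ splits accordingly. This is a decomposition with disentangled actions.

Conversely, $f$ is LSBD with orthogonal subspaces for every such decomposition. Actions from different factors are therefore never joined. The decomposition into the $N_i$ refines all the others. ∎
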